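# BERNOULLI TWO-ARMED BANDITS—ISOTONIC PROJECTION AND NONREGULAR DISCOUNTING

Claude

*Autonomous unpublished manuscript*

One of two Bernoulli arms is observed at each stage, and a success at stage $m$ is worth $\alpha_m$. For every nonincreasing summable sequence $(\alpha_m)$ and every joint prior on the two parameters, an optimal strategy is given by the sign of a least-squares projection of the myopic advantage. When one arm is known and $(\alpha_m)$ is log-convex, the projection is an explicit index: the classical ratio, with $\alpha_m$ replaced by $\alpha_m-\alpha_{m+1}$. This solves the one-armed bandit for all summable mixtures of geometric sequences, for which optimal strategies may leave the unknown arm and return to it infinitely often. The log-convex sequences and the regular sequences of Berry and Fristedt (1979) are shown to be the only ones for which the bandit reduces to a single stopping problem. With several unknown arms, the decision to use the known arm can be made arm by arm exactly when the sequence is regular.

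*Key words and phrases.* One-armed bandit, two-armed bandit, isotonic regression, optimal stopping, hyperbolic discounting, regular discounting.

## 1. Introduction

Two arms, $\mathcal R$ and $\mathcal L$, have success probabilities $\rho$ and $\lambda$. Successive pulls of $\mathcal R$ yield $X_1,X_2,\dots$ and successive pulls of $\mathcal L$ yield $Y_1,Y_2,\dots$. Given $(\rho,\lambda)$ these are independent Bernoulli variables. The pair $(\rho,\lambda)$ has an arbitrary distribution $Q$ on the unit square.

A *strategy* selects an arm at each stage on the basis of what has been seen. Randomization cannot improve on the best strategy, and we allow it only in one proof. If $Z_m$ is the observation at stage $m$, the aim is to maximize $E\sum\alpha_mZ_m$. The *discount sequence* $\mathbf A=(\alpha_1,\alpha_2,\dots)$ is nonnegative, nonincreasing and summable, with $\alpha_1>0$. Write

$$\gamma_m=\sum_{n\ge m}\alpha_n,\qquad p_m=\alpha_m-\alpha_{m+1},\qquad \mathbf P=(p_1,p_2,\dots),$$

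with $\alpha_\infty=\gamma_\infty=0$. If $\alpha_m$ is the probability that an unknown horizon is at least $m$, then $\mathbf P$ is the distribution of that horizon. For any sequence $\mathbf W$, let $\mathbf W^{(d)}=(w_{d+1},w_{d+2},\dots)$.

An arm is *optimal initially* if some optimal strategy begins with it. It is *optimal at stage $m$* if it is optimal initially for $\mathbf A^{(m-1)}$ and the current posterior; only stages with $\alpha_m>0$ are considered. By standard dynamic programming, optimal strategies exist, and they are those that almost surely pull an optimal arm at every such stage.

The bandit is *one-armed* if $\lambda$ is known. In that case $R$ denotes the distribution of $\rho$, and $V(\mathbf A,R,\lambda)$ the maximal expected payoff. For nonnegative summable $\mathbf W$ with $w_1>0$, put

$$I(\mathbf W,R)=\sup_{N\ge1}\frac{E\sum_{n=1}^Nw_nX_n}{E\sum_{n=1}^Nw_n},\tag{1.1}$$

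where $N$ ranges over stopping times for $(X_n)$, possibly infinite.

**DEFINITION 1.1.** $\mathbf A$ is *regular* if $\gamma_m\gamma_{m+2}\le\gamma_{m+1}^2$ for all $m$. It is *log-convex* if $\alpha_m>0$ and $\alpha_m\alpha_{m+2}\ge\alpha_{m+1}^2$ for all $m$.

Berry and Fristedt (1979, Theorem 2.1) proved that regularity is necessary and sufficient for every one-armed bandit to have an optimal strategy that never returns from $\mathcal L$ to $\mathcal R$. For regular $\mathbf A$ they showed that the break-even value of $\lambda$ is $I(\mathbf A,R)$ (their Theorems 2.2 and 4.3). This unified the finite-horizon solution of Bradt, Johnson and Karlin (1956) and the geometric solution of Bellman (1956).

Regularity is lost as soon as a geometric discount factor is uncertain. A sequence

$$\alpha_m=\int_{[0,1)}\beta^{m-1}F(d\beta),\tag{1.2}$$

with $F$ not concentrated at one point, is log-convex and not regular. Examples are the hyperbolic sequences $(1+am)^{-s}$, with $a>0$ and $s>1$, and the quasi-hyperbolic sequences $(1,b\beta,b\beta^2,\dots)$, with $0<b,\beta<1$. A break-even value is known to exist without regularity (Berry and Fristedt, 1985, Chapter 5). However, the formulas for it that we know of assume regularity, as does the later one-armed theory of Yu (2011).

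This paper removes that assumption. In Section 2 we find coordinates in which the payoff of any two-armed bandit is linear in the strategy. In Section 3 we deduce that an optimal strategy is a level set of an isotonic projection, for every $\mathbf A$ and every $Q$ (Theorem 3.1). A max–min formula for the break-even value follows (Theorem 3.2).

In general the projection is a variational description, not a closed form. In Section 4 we evaluate it for log-convex $\mathbf A$ and one known arm: the break-even value is $I(\mathbf P,R)$ (Theorem 4.1). In Section 5 the stopping theorem of Berry and Fristedt is extended to any number of arms, dependent or not. In Section 6 we prove that there is no third class: a one-armed bandit reduces to a single stopping problem only if $\mathbf A$ is regular or log-convex (Theorem 6.1).

Several earlier ideas enter the proofs. The interchange of two consecutive pulls, of which Lemma 2.2 is a summed form, was used by Berry (1972) and by Berry and Fristedt (1985, Chapter 4). Fabius and van Zwet (1970) studied dependent arms with a finite horizon. Strategies were treated as increasing paths by Mandelbaum (1986), and by convexity methods by Dalang (1990). Level-set and max–min arguments are classical in isotonic regression (Barlow et al., 1972), and lattice comparisons go back to Topkis (1978). Section 4 uses the splitting of a monotone control problem into stopping problems (Karatzas and Shreve, 1984; Bank and El Karoui, 2004), and the principle that greater patience delays stopping (Quah and Strulovici, 2013). The index theorem of Cowan and Katehakis (2015) concerns a different kind of nonuniform discounting, in which the factors are attached to the arms rather than to the stages.

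## 2. Strategies as arrays

Apart from Theorem 3.3, this section and the next use only that the $X_i$ and $Y_j$ take values in $[0,1]$. Their joint distribution may be arbitrary. Strategies that agree almost surely are identified.

For $i,j\ge0$ let $\mathcal F_{ij}=\sigma(X_1,\dots,X_i,Y_1,\dots,Y_j)$.

**DEFINITION 2.1.** An *array* is a uniformly bounded family $H=(H_{ij})$ in which $H_{ij}$ is $\mathcal F_{ij}$-measurable. It is *isotonic* if, almost surely,

$$H_{i+1,j}\le H_{ij}\le H_{i,j+1}\qquad\text{for all }i,j.$$

For a strategy $\tau$, set $\tau_{ij}=1$ if at least $i+1$ of the first $i+j+1$ pulls are on $\mathcal R$, and $\tau_{ij}=0$ otherwise. Thus $\tau_{ij}$ records whether the $(i+1)$st pull of $\mathcal R$ precedes the $(j+1)$st pull of $\mathcal L$.

**LEMMA 2.1.** *The map $\tau\mapsto(\tau_{ij})$ is a bijection from strategies onto isotonic arrays of zeros and ones.*

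**PROOF.** Fix $i,j$. Run $\tau$ until it first calls for either the $(i+1)$st pull of $\mathcal R$ or the $(j+1)$st pull of $\mathcal L$. This run determines $\tau_{ij}$ and uses only the variables generating $\mathcal F_{ij}$. So $(\tau_{ij})$ is an array, and it is plainly isotonic. It determines the strategy, since $\sum_{i+j=m-1}\tau_{ij}$ is the number of pulls of $\mathcal R$ in the first $m$ stages.

Conversely, let $H$ be an isotonic array of zeros and ones. After $i$ pulls of $\mathcal R$ and $j$ pulls of $\mathcal L$, let $\tau$ pull $\mathcal R$ if and only if $H_{ij}=1$. If the run described above ends with a call for $\mathcal R$, the call is made from a position $(i,j')$ with $j'\le j$, and so $H_{ij}\ge H_{ij'}=1$. If it ends with a call for $\mathcal L$, the position is $(i',j)$ with $i'\le i$, and so $H_{ij}\le H_{i'j}=0$. Hence $\tau_{ij}=H_{ij}$. □

From now on a strategy is identified with its array. The coordinatewise maximum $\tau\vee\tau'$ and minimum $\tau\wedge\tau'$ of two strategies are again strategies.

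Define the *myopic advantage* $D$ and a semi-inner product on arrays by

$$D_{ij}=E(X_{i+1}-Y_{j+1}\mid\mathcal F_{ij}),\qquad \langle H,K\rangle=\sum_{i,j\ge0}p_{i+j+1}\,E(H_{ij}K_{ij}).$$

The weights have the finite sum $\sum mp_m=\gamma_1$. For Bernoulli arms, $D_{ij}$ is the posterior mean of $\rho-\lambda$.

It is useful to allow a real *charge* $c$, meaning that a pull of $\mathcal R$ at stage $m$ costs $c\alpha_m$. The original problem has $c=0$.

**LEMMA 2.2.** *The expected payoff of $\tau$, net of charges, is*

$$E\sum_m\alpha_mY_m+\langle D-c,\tau\rangle.\tag{2.1}$$

**PROOF.** Suppose $k$ of the first $m$ pulls are on $\mathcal R$. On the diagonal $i+j=m-1$ we then have $\tau_{ij}=1$ exactly when $i<k$. The first $m$ observations are $X_1,\dots,X_k$ and $Y_1,\dots,Y_{m-k}$ in some order, so

$$\sum_{n\le m}Z_n-ck=\sum_{n\le m}Y_n+\sum_{i+j=m-1}(X_{i+1}-Y_{j+1}-c)\,\tau_{ij}.$$

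Multiply by $p_m$ and sum over $m$, using $\sum_{m\ge n}p_m=\alpha_n$. All series converge absolutely. Now take expectations, conditioning the $(i,j)$ term on $\mathcal F_{ij}$. □

## 3. The projection theorem

If there were no order constraints, (2.1) would be maximized by the myopic choice $\tau_{ij}=\mathbf 1\{D_{ij}>c\}$. We show that the constraints can be accounted for, for all $c$ at once, by projecting $D$.

Let $G$ minimize $\langle D-G,D-G\rangle$ over isotonic arrays. Such a $G$ exists. Indeed, truncation to $[-1,1]$ preserves isotonicity and does not increase the distance from $D$. The isotonic arrays with values in $[-1,1]$ form a closed bounded convex set in the Hilbert space with weights $p_{i+j+1}+2^{-i-j}$, and on such a set a continuous convex function attains its minimum. By strict convexity, $G_{ij}$ is unique whenever $p_{i+j+1}>0$. Any minimizer may be used below.

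**EXAMPLE 3.1.** A one-armed bandit is equivalent to the problem with $Y_j\equiv0$ and $c=\lambda$, since observations on a known arm carry no information. Take $\mathbf A=(4,1,1,0,\dots)$, and let $\rho$ be $0$ or $1$ with equal probabilities. This is the nonregular Example 2.1 of Berry and Fristedt (1979).

Here $\mathbf P=(3,0,1,0,\dots)$, $D_{0j}=\frac12$, and $D_{ij}=X_1$ for $i\ge1$. On $\{X_1=1\}$ the array $D$ violates the constraints $G_{20}\le G_{00}$ and $G_{11}\le G_{02}$. Least squares under these two constraints replaces the two pairs by their weighted averages, $\frac47$ and $\frac23$. The result extends to the isotonic array

$$G_{00}=\tfrac47,\qquad G_{i0}=\tfrac47X_1,\qquad G_{0j}=\tfrac23,\qquad G_{ij}=\tfrac23X_1\qquad(i,j\ge1),$$

which is therefore the projection. By the next theorem one should try $\mathcal R$ at stage 1 if $\lambda<\frac47$, at stage 2 if $\frac47<\lambda<\frac23$, and never if $\lambda>\frac23$.

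**THEOREM 3.1.** *For every discount sequence, every joint distribution of the observations and every charge $c$, the strategies $\mathbf 1\{G>c\}$ and $\mathbf 1\{G\ge c\}$ are optimal. The maximal expected payoff is*

$$E\sum_m\alpha_mY_m+\sum_{i,j\ge0}p_{i+j+1}\,E(G_{ij}-c)^+.$$

*A strategy $\tau$ is optimal if and only if $\langle D-G,\tau\rangle=0$ and, almost surely,*

$$\mathbf 1\{G_{ij}>c\}\le\tau_{ij}\le\mathbf 1\{G_{ij}\ge c\}\qquad\text{whenever }p_{i+j+1}>0.\tag{3.1}$$

**PROOF.** If $H$ is isotonic, so is $G+\varepsilon H$ for $\varepsilon>0$. Differentiating the squared distance at $\varepsilon=0$ gives

$$\langle D-G,H\rangle\le0.\tag{3.2}$$

If $f$ is bounded and Lipschitz, then $x+\varepsilon f(x)$ is increasing for small $\varepsilon$ of either sign. So $G+\varepsilon f(G)$ is isotonic, and

$$\langle D-G,f(G)\rangle=0.\tag{3.3}$$

By bounded convergence, (3.3) also holds when $f$ is the indicator of $(c,\infty)$ or of $[c,\infty)$.

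For any strategy $\tau$, (3.2) yields

$$\langle D-c,\tau\rangle=\langle D-G,\tau\rangle+\langle G-c,\tau\rangle\le\langle G-c,\tau\rangle\le\langle(G-c)^+,1\rangle.$$

The arrays $\mathbf 1\{G>c\}$ and $\mathbf 1\{G\ge c\}$ are strategies by Lemma 2.1. By (3.3) they give equality throughout. In view of Lemma 2.2 they are optimal, and a general $\tau$ is optimal exactly when both inequalities are equalities. □

The constant $G_{00}$ thus determines the first pull. The next result expresses it by a ratio that takes the place of (1.1).

**THEOREM 3.2.** *Suppose $\alpha_1>\alpha_2$. Then $\mathcal R$ is optimal initially if and only if $c\le G_{00}$, and $\mathcal L$ is optimal initially if and only if $c\ge G_{00}$. Moreover,*

$$G_{00}=\max_{\tau:\ \tau_{00}=1}\ \ \inf_{\tau'\le\tau:\ \tau'_{00}=0}\ \frac{\langle D,\tau-\tau'\rangle}{\langle1,\tau-\tau'\rangle}.\tag{3.4}$$

**PROOF.** Since $p_1>0$, the first assertion is contained in Theorem 3.1, and the denominators in (3.4) are positive. Put $c=G_{00}$. The strategy $\tau=\mathbf 1\{G\ge c\}$ is optimal and begins with $\mathcal R$, so for this $\tau$ every ratio is at least $c$.

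Now let $\tau$ be any strategy beginning with $\mathcal R$. Put $\tau^*=\mathbf 1\{G>c\}$ and $\tau'=\tau\wedge\tau^*$. Then $\tau'_{00}=0$ and $\tau-\tau'=(\tau\vee\tau^*)-\tau^*$. The optimality of $\tau^*$ gives $\langle D-c,\tau-\tau'\rangle\le0$, so this ratio is at most $c$. □

The same coordinates allow two priors to be compared along entire sample paths. Independence of the arms is not needed.

**THEOREM 3.3.** *Consider Bernoulli arms with $c=0$. Suppose that, for some $\kappa>0$, the density $dQ'/dQ$ is at least $\kappa$ on $\{\rho>\lambda\}$ and at most $\kappa$ on $\{\rho<\lambda\}$. If $\tau$ is optimal for $Q$ and $\tau'$ is optimal for $Q'$, then $\tau\wedge\tau'$ is optimal for $Q$ and $\tau\vee\tau'$ is optimal for $Q'$.*

**PROOF.** Regard both strategies as defined on all histories. Put

$$\delta=\tau-(\tau\wedge\tau')=(\tau\vee\tau')-\tau',\qquad u(\rho,\lambda)=\sum_{i,j} p_{i+j+1}E(\delta_{ij}\mid\rho,\lambda)\ge0.$$

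Lemma 2.2, the optimality of $\tau$ and $\tau'$, and the hypothesis give

$$0\le\kappa\int(\rho-\lambda)u\,dQ\le\int(\rho-\lambda)u\,dQ'\le0.$$

So both integrals vanish. □

In particular, some optimal strategy for $Q'$ has pulled $\mathcal R$ at least as often as $\tau$ has, at every stage and on every path.

**EXAMPLE 3.2.** Let the arms be independent and $\alpha_m=\beta^{m-1}$, $0<\beta<1$. Let $(g_i)$ be the projection of $(E(X_{i+1}\mid\mathcal F_{i0}))$ onto the bounded nonincreasing adapted sequences, with weights $\beta^i$. Define $(g'_j)$ likewise for $\mathcal L$. The residual of each projection has nonpositive inner product with every such sequence, and is orthogonal to constants and to the projection itself.

The weights $p_{i+j+1}=(1-\beta)\beta^i\beta^j$ factor. Conditioning on one arm at a time therefore shows that $G_{ij}=g_i-g'_j$ satisfies (3.2), with equality at $H=G$. Hence it is the projection of $D$. This recovers the two-armed case of the theorem of Gittins and Jones (1974). The sequences $g$ and $g'$ play the part of the prevailing charges of Weber (1992).

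## 4. Log-convex sequences and one-armed bandits

In this section $\lambda$ is known, and we take $Y_j\equiv0$ and $c=\lambda$ as in Example 3.1. The *gain* of a strategy is its expected payoff in the original bandit minus $\lambda\gamma_1$, that is, $\langle D-\lambda,\tau\rangle$. Let $R_n$ be the posterior after $n$ pulls of $\mathcal R$, and let $M_n=E(\rho-\lambda\mid X_1,\dots,X_n)$.

**EXAMPLE 4.1.** Let $\alpha_m=1/(m(m+1))$, and let $\rho$ be $0$ or $1$ with equal probabilities. Trying $\mathcal R$ for the first time at stage $s$ gains $\frac12[(1-\lambda)\gamma_s-\lambda\alpha_s]$. The choice $s=1$ is best exactly when $\lambda\le\frac35$. The index for regular sequences gives the wrong answer, $I(\mathbf A,R)=\frac23$. However, $I(\mathbf P,R)=\frac35$.

The next theorem shows that this agreement is general. Note that a summable log-convex sequence is strictly decreasing, so that every $p_m$ is positive.

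For nonnegative summable $\mathbf W$, define

$$J(\mathbf W,N)=E\sum_{n=1}^Nw_n(X_n-\lambda),\qquad C(\mathbf W,R)=\sup_{N\ge1}J(\mathbf W,N).$$

The *$\mathbf W$-stopping problem* is to maximize $J(\mathbf W,N)$ over stopping times $N\ge0$. Its value is $C(\mathbf W,R)^+$. Since the weights are summable, the usual rule is optimal: stop at the first $n\ge0$ with $C(\mathbf W^{(n)},R_n)\le0$. If $w_1>0$, the denominators in (1.1) are bounded away from $0$ and $\infty$, so $C(\mathbf W,R)$ has the sign of $I(\mathbf W,R)-\lambda$.

**THEOREM 4.1.** *Suppose $\mathbf A$ is log-convex. At stage $m$, with current posterior $R'$, arm $\mathcal R$ is optimal if and only if $\lambda\le I(\mathbf P^{(m-1)},R')$, and arm $\mathcal L$ is optimal if and only if $\lambda\ge I(\mathbf P^{(m-1)},R')$. For fixed $R'$ this index is nondecreasing in $m$. Furthermore,*

$$V(\mathbf A,R,\lambda)=\lambda\gamma_1+\sum_{j\ge0}C(\mathbf P^{(j)},R)^+.\tag{4.1}$$

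**PROOF.** We first prove the monotonicity. Let $\mathbf W$ have tail sums $\Gamma_n=\sum_{k\ge n}w_k$. Since $E(X_k-\lambda\mid X_1,\dots,X_n)=M_n$ for $k>n$,

$$J(\mathbf W,N)=\Gamma_1M_0-E(\Gamma_{N+1}M_N),$$

where the last product is $0$ on $\{N=\infty\}$. Replacing $N$ by $\infty$ on $\{N<\infty,\ M_N>0\}$ gives another stopping time. Hence

$$C(\mathbf W,R)=\Gamma_1M_0+\sup_{N\ge1}E\big(\Gamma_{N+1}(-M_N)^+\big).$$

The tail sums of $\mathbf P^{(j)}$ are $\Gamma_n=\alpha_{n+j}$, so

$$\frac{C(\mathbf P^{(j)},R)}{\alpha_{j+1}}=M_0+\sup_{N\ge1}E\left(\frac{\alpha_{N+j+1}}{\alpha_{j+1}}\,(-M_N)^+\right).\tag{4.2}$$

By log-convexity, $\alpha_{n+j+1}/\alpha_{j+1}$ is nondecreasing in $j$ for each $n$. So (4.2) is nondecreasing in $j$ for every $R$ and every real $\lambda$. It follows that $I(\mathbf P^{(j)},R)$ is nondecreasing in $j$.

By Lemma 2.1, strategies correspond to sequences of stopping times

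$$N_0\le N_1\le N_2\le\cdots\tag{4.3}$$

through $\tau_{ij}=\mathbf 1\{i<N_j\}$. Here $N_j$ is the number of pulls of $\mathcal R$ that precede the $(j+1)$st pull of $\mathcal L$. By Lemma 2.2 the gain is

$$\sum_{j\ge0}J(\mathbf P^{(j)},N_j).\tag{4.4}$$

Taken alone, the $j$th term is maximized by

$$N_j^*=\inf\{n\ge0:\ I(\mathbf P^{(n+j)},R_n)\le\lambda\}.$$

By the monotonicity just proved, these stopping times satisfy (4.3). All terms of (4.4) can therefore be maximized simultaneously. This gives (4.1), and shows that a strategy is optimal exactly when each $N_j$ is optimal in its own stopping problem.

A strategy begins with $\mathcal L$ exactly when $N_0=0$. If such a strategy is optimal, then $C(\mathbf P,R)\le0$. Conversely, if $C(\mathbf P,R)\le0$, then $N_0^*=0$. Thus $\mathcal L$ is optimal initially if and only if $\lambda\ge I(\mathbf P,R)$. Theorem 3.2 now gives $G_{00}=I(\mathbf P,R)$ and the assertion about $\mathcal R$. Every tail of $\mathbf A$ is log-convex, so the same argument applies at each stage. □

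**REMARK.** For a mixture (1.2) we have $p_m=\int\beta^{m-1}(1-\beta)F(d\beta)$. So the correct index is the classical ratio, computed after reweighting each discount factor $\beta$ by $1-\beta$.

**REMARK.** If $\mathbf P$ is itself log-convex, as it is for these mixtures, exchangeability can be dropped. The index rule and (4.1) then hold for any process $(X_n)$ with values in $[0,1]$, the posterior being replaced by the conditional law of the future observations.

Only (4.3) needs a new proof. Let $N$ and $N'$ be the smallest optimal stopping times for $\mathbf P^{(j)}$ and $\mathbf P^{(j+1)}$. Put $\xi_n=p_{n+j}(X_n-\lambda)$ and $r_n=p_{n+j+1}/p_{n+j}$ for $n\ge1$, and put $r_0=0$. Comparing $N'$ with $N\vee N'$ gives

$$0\ge E\sum_{N'<n\le N}r_n\xi_n=\sum_{k\ge0}(r_{k+1}-r_k)\,E\sum_{N'\vee k<n\le N}\xi_n.$$

The coefficients are nonnegative, and so is each expectation on the right, by the optimality of $N$. Since $r_1>0$, the expectation with $k=0$ vanishes. So $N\wedge N'$ is optimal for $\mathbf P^{(j)}$, and hence $N\le N'$.

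**EXAMPLE 4.2.** Let $\mathbf A$ be log-convex. Let $\rho=\theta$ with probability $r\in(0,1)$ and $\rho=0$ otherwise, where $0<\lambda<\theta<1$. Put

$$q=1-\theta,\qquad z=\frac{r(\theta-\lambda)}{(1-r)\lambda}.$$

One success settles the choice in favor of $\mathcal R$, and each earlier failure multiplies $z$ by $q$. By (4.2), $C(\mathbf P^{(m-1)},R)$ is a positive multiple of

$$\alpha_m(z-1)+\sup_{n\ge1}\alpha_{m+n}(1-zq^n).$$

So, before the first success, $\mathcal L$ is optimal at stage $m$ exactly when the current value of $z$ is at most

$$z_m=\inf_{n\ge1}\frac{\alpha_m-\alpha_{m+n}}{\alpha_m-\alpha_{m+n}q^n}.$$

The sequence $(z_m)$ is nonincreasing.

Take $\alpha_m=m^{-s}$ with $s>1$. For fixed $n$, $m$ times the ratio tends to $sn/(1-q^n)\ge s/\theta$, with equality at $n=1$. For $n\ge n_0\ge1/\theta$, the ratio is at least $1-\alpha_{m+n_0}/\alpha_m\sim sn_0/m$. Hence $z_m\sim s/(\theta m)$. If $\rho=0$, the trial that follows the $i$th failure therefore occurs at a stage asymptotic to $s/(\theta zq^i)$. The unknown arm is never abandoned; it is retried at geometrically growing intervals.

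## 5. Regular sequences and many arms

Now suppose that, besides the known arm $\mathcal L$, there are $k$ Bernoulli arms whose parameters $\rho_1,\dots,\rho_k$ have an arbitrary joint distribution. Let $v(\mathbf A)\ge0$ be the maximal gain.

The proof of Berry and Fristedt for $k=1$ uses the fact that expected rewards do not decrease from stage to stage under a suitable stopping rule. With several unknown arms an optimal strategy need not have this property. We replace it by a random change of time.

**THEOREM 5.1.** *Suppose $\mathbf A$ is regular.*

(i) *For every $k$ and every joint distribution, whenever $\mathcal L$ is optimal it is optimal to pull $\mathcal L$ forever.*

(ii) *If the parameters are independent, then at each stage $\mathcal L$ is optimal if and only if it is optimal against each unknown arm taken alone. At stage $m$ this means that $\lambda\ge I(\mathbf A^{(m-1)},R')$ for each of the $k$ current posteriors $R'$.*

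*If $\mathbf A$ is not regular, the first assertion of* (ii) *fails for some bandit with $k=2$.*

**PROOF.** Part I, regular sequences. Tails of regular sequences are regular, so it suffices to treat stage 1. We claim that

$$\gamma_2\,v(\mathbf A)\ge\gamma_1\,v(\mathbf A^{(1)}).\tag{5.1}$$

This is trivial if $\gamma_2=0$. Otherwise put $u_n=\alpha_1\gamma_{n+1}/(\gamma_2\alpha_n)$ when $\alpha_n>0$, and $u_n=0$ when $\alpha_n=0$. Then $u_1=1$. Regularity says that $\gamma_{n+1}/\gamma_n$ is nonincreasing, and hence so is $u_n$. Let $K$ be a random variable in $\{1,2,\dots,\infty\}$, independent of everything else, with $P(K\ge n)=u_n$.

Let $\tau$ be any strategy, and let $b_n=E(Z_n-\lambda)$ under $\tau$. Form a new strategy as follows. Use $\tau$ for $K$ stages, pull the last arm once more, disregard that outcome, and resume $\tau$ one stage late. The extra pull has the same expected reward as the one before it. The observations supplied to $\tau$ have their original joint distribution with the parameters. So the gain of the new strategy under $\mathbf A$ is

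$$\sum_nb_n\big[\alpha_nP(K\ge n)+\alpha_{n+1}P(K\le n)\big]=\sum_nb_n\big[\alpha_{n+1}+\alpha_nu_n-\alpha_{n+1}u_{n+1}\big]=\frac{\gamma_1}{\gamma_2}\sum_n\alpha_{n+1}b_n.$$

Taking the supremum over $\tau$ proves (5.1).

If $\mathcal L$ is optimal initially, then $v(\mathbf A)=v(\mathbf A^{(1)})$. Since $\gamma_2<\gamma_1$, (5.1) forces $v(\mathbf A)=0$, which is the gain from pulling $\mathcal L$ forever. Thus $\mathcal L$ is optimal initially if and only if $v(\mathbf A)=0$, and (i) follows. For $k=1$ it also follows that $v(\mathbf A)=C(\mathbf A,R)^+$.

For (ii), let $v_l$ be the maximal gain when only arm $l$ and $\mathcal L$ are available. Split the gain of any strategy into the contributions of the $k$ unknown arms. Given the observation sequences of the other arms, the contribution of arm $l$ is the gain of a strategy in its one-armed bandit. Therefore

$$\max_lv_l\le v(\mathbf A)\le\sum_lv_l.$$

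So $v(\mathbf A)=0$ if and only if every $v_l=0$, which proves (ii).

Part II, nonregular sequences. We use the identity

$$\gamma_{m+1}^2-\gamma_m\gamma_{m+2}=\alpha_m^2-p_m\gamma_m.\tag{5.2}$$

If $\mathbf A$ is not regular, there is thus an $m$ with $\alpha_m>0$ and $p_m/\alpha_m>\alpha_m/\gamma_m$. Put

$$z=\max_{1\le j\le\infty}\frac{\alpha_m-\alpha_{m+j}}{\gamma_m-\gamma_{m+j}}>\frac{\alpha_m}{\gamma_m},\qquad f(s)=z\gamma_s-\alpha_s.$$

The maximum of $f$ over $s\ge m$ is positive, and is attained at $m$ and at some later stage. Since $f(s)\to0$, there are only finitely many maximizers. Let $t<t'$ be the last two.

Take $\lambda=\frac12$. At stage $t$, let $\rho_1$ and $\rho_2$ be independent, each equal to $1$ with probability $r=z/(1+z)$ and to $0$ otherwise. With one such arm, a first trial at stage $s$ gains $\frac12(1-r)f(s)$. Since $s=t'$ is a best choice, $\mathcal L$ is optimal at stage $t$ against either arm alone.

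With both arms present, one is tried at a stage $s$ and, if it fails, the other at a later stage $s'$. Either stage may be infinite. The gain is

$$\tfrac12(1-r)\big[f(s)+(1-r)f(s')\big].$$

Over $s\ge t$ this is maximized only by $(s,s')=(t,t')$. So $\mathcal L$ is not optimal at stage $t$. □

## 6. Bandits that reduce to a stopping problem

We return to one unknown arm. For regular sequences, the stopping times in (4.3) may all be taken equal. For log-convex sequences, they may be chosen separately. In both cases every decision can be read from one stopping problem. It is natural to ask whether some other choice of weights does the same for other discount sequences.

**DEFINITION 6.1.** $\mathbf A$ is *reducible* if there is a nonnegative summable sequence $\mathbf W$ with the following property. For every $m$ with $\alpha_m>0$, every $R$ and every $\lambda$, arm $\mathcal L$ is optimal initially for $(\mathbf A^{(m-1)},R,\lambda)$ if and only if immediate stopping is optimal in the $\mathbf W^{(m-1)}$-stopping problem.

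**THEOREM 6.1.** *The following are equivalent:*

(i) *$\mathbf A$ is reducible;*

(ii) *$\mathbf A$ is regular or log-convex.*

*Up to a positive factor, $\mathbf W=\mathbf A$ in the regular case and $\mathbf W=\mathbf P$ in the log-convex case. The two cases overlap only in the geometric sequences.*

**PROOF.** That (ii) implies (i), with the stated weights, follows from Theorems 4.1 and 5.1. Assume (i), and let $\Gamma_n$ be the tail sums of $\mathbf W$.

Part I, the form of $\mathbf W$. Fix $t$ with $\alpha_t>0$, and fix $\varepsilon$ with $0<\varepsilon<\min(\frac12,\alpha_t/\gamma_t)$. Let $\nu$ be a probability measure on $[0,\varepsilon]$, with moments $\nu_0=1,\nu_1,\nu_2,\dots$. Let $z>\varepsilon$. Take $\lambda=\frac12$, and take $R$ proportional to

$$z\,\delta_1(dx)+(1-2x)^{-1}\nu(dx),$$

where $\delta_1$ is the unit mass at $1$. Then $E[(\rho-\lambda)\rho^n]=\kappa(z-\nu_n)$ for a constant $\kappa>0$. This is positive for $n\ge1$, since $\nu_n\le\varepsilon$.

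Thus a pull of $\mathcal R$ has positive expected gain after a nonempty unbroken run of successes, and negative expected gain after any failure. Since $\mathbf A$ is nonincreasing, once $\mathcal R$ has been started it is best to pull it without interruption until it fails, and never again. Starting at stage $s$ therefore gains

$$\kappa\Big(z\gamma_s-\sum_{n\ge0}\alpha_{s+n}\nu_n\Big).$$

Compare $s=t$ with $s=t+j$ for $1\le j\le\infty$. We find that $\mathcal L$ is optimal at stage $t$ if and only if

$$z\le\max_{1\le j\le\infty}\int\phi_{tj}\,d\nu,\qquad\text{where}\quad\phi_{tj}(x)=\frac{\sum_{n\ge0}(\alpha_{t+n}-\alpha_{t+j+n})x^n}{\gamma_t-\gamma_{t+j}}.\tag{6.1}$$

The maximum is attained because $\phi_{tj}\to\phi_{t\infty}$ uniformly on $[0,\varepsilon]$.

In the same way,

$$C(\mathbf W^{(t-1)},R)=\kappa\Big(z\Gamma_t-\sum_{n\ge0}w_{t+n}\nu_n\Big).$$

Since (6.1) fails for large $z$, we must have $\Gamma_t>0$. Immediate stopping is then optimal if and only if $z\le\int\psi_t\,d\nu$, where

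$$\psi_t(x)=\Gamma_t^{-1}\sum_{n\ge0}w_{t+n}x^n.$$

The two conditions on $z$ agree for all $z>\varepsilon$. The threshold in (6.1) is at least $\phi_{t\infty}(0)=\alpha_t/\gamma_t>\varepsilon$. Hence the two thresholds are equal:

$$\int\psi_t\,d\nu=\max_{1\le j\le\infty}\int\phi_{tj}\,d\nu\qquad\text{for every }\nu.\tag{6.2}$$

Take $t=1$. Point masses in (6.2) show that $\psi_1\ge\phi_{1i}$ on $[0,\varepsilon]$ for every $i$. The uniform distribution then yields one index $j$ for which $\psi_1=\phi_{1j}$ throughout $[0,\varepsilon]$. Equating coefficients of these power series gives

$$w_n=\text{const}\cdot(\alpha_n-\alpha_{n+j})\qquad\text{for all }n.\tag{6.3}$$

Consequently $\psi_t=\phi_{tj}$ for every $t$ with $\alpha_t>0$, with the same $j$.

Part II, the possible values of $j$. For $\alpha_t>0$ put

$$h_t=\frac{p_t}{\alpha_t},\qquad\eta(t,i)=\phi_{ti}(0)=\frac{p_t+\dots+p_{t+i-1}}{\alpha_t+\dots+\alpha_{t+i-1}}.$$

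Thus $\eta(t,i)$ is the average of $h_t,\dots,h_{t+i-1}$ with weights $\alpha_t,\dots,\alpha_{t+i-1}$. Taking $\nu$ in (6.2) to be the unit mass at $0$ gives

$$\eta(t,j)\ge\eta(t,i)\qquad\text{for all }i\text{ and all }t\text{ with }\alpha_t>0.\tag{6.4}$$

If $j=\infty$, then (6.4) with $i=1$ reads $\alpha_t/\gamma_t\ge p_t/\alpha_t$. By (5.2), $\mathbf A$ is regular.

Suppose next that $j$ is finite and $\mathbf A$ has a last positive term $\alpha_n$. Then $h_n=1$, and $h_t<1$ for $t<n$. If $j<n$, we would have $\eta(n-j,j+1)>\eta(n-j,j)$, contrary to (6.4). So $j\ge n$, in which case (6.3) and (6.4) are the same as for $j=\infty$.

There remains the case in which $j$ is finite and every $\alpha_t$ is positive. If $j=1$, then (6.4) with $i=2$ gives $h_t\ge h_{t+1}$ for all $t$. This is log-convexity.

If $j\ge2$, apply (6.4) with $i=j-1$, $i=j+1$ and $i=1$ to obtain

$$h_{t+j-1}\ge\eta(t,j)\ge\max(h_{t+j},h_t)\qquad\text{for all }t.\tag{6.5}$$

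So $h_j\ge h_{j+1}\ge\cdots$. For $t\ge j$, the inequality $h_{t+j-1}\ge h_t$ then forces these terms to have a common value $h$. Now (6.5) gives $\eta(t,j)=h$ for every $t\ge1$. Taking $t=j-1,j-2,\dots,1$ in turn shows that $h_t=h$ for all $t$. So $\mathbf A$ is geometric, and (6.3) is proportional to both $\mathbf A$ and $\mathbf P$.

Finally, suppose $\mathbf A$ is both log-convex and regular. Then $h_t$ is nonincreasing, while its weighted average $\eta(1,\infty)$ is at least $h_1$. So $h_t$ is constant and $\mathbf A$ is geometric. Together with (6.3), this proves the assertions about $\mathbf W$. □

## REFERENCES

BANK, P. and EL KAROUI, N. (2004). A stochastic representation theorem with applications to optimization and obstacle problems. *Ann. Probab.* **32** 1030–1067.

BARLOW, R. E., BARTHOLOMEW, D. J., BREMNER, J. M. and BRUNK, H. D. (1972). *Statistical Inference under Order Restrictions.* Wiley, New York.

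BELLMAN, R. (1956). A problem in the sequential design of experiments. *Sankhyā* **16** 221–229.

BERRY, D. A. (1972). A Bernoulli two-armed bandit. *Ann. Math. Statist.* **43** 871–897.

BERRY, D. A. and FRISTEDT, B. (1979). Bernoulli one-armed bandits—arbitrary discount sequences. *Ann. Statist.* **7** 1086–1105.

BERRY, D. A. and FRISTEDT, B. (1985). *Bandit Problems: Sequential Allocation of Experiments.* Chapman and Hall, London.

BRADT, R. N., JOHNSON, S. M. and KARLIN, S. (1956). On sequential designs for maximizing the sum of $n$ observations. *Ann. Math. Statist.* **27** 1060–1074.

COWAN, W. and KATEHAKIS, M. N. (2015). Multi-armed bandits under general depreciation and commitment. *Probab. Engrg. Inform. Sci.* **29** 51–76.

DALANG, R. C. (1990). Randomization in the two-armed bandit problem. *Ann. Probab.* **18** 218–225.

FABIUS, J. and VAN ZWET, W. R. (1970). Some remarks on the two-armed bandit. *Ann. Math. Statist.* **41** 1906–1916.

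GITTINS, J. C. and JONES, D. M. (1974). A dynamic allocation index for the sequential design of experiments. In *Progress in Statistics* (J. Gani et al., eds.) 241–266. North-Holland, Amsterdam.

KARATZAS, I. and SHREVE, S. E. (1984). Connections between optimal stopping and singular stochastic control I. Monotone follower problems. *SIAM J. Control Optim.* **22** 856–877.

MANDELBAUM, A. (1986). Discrete multi-armed bandits and multi-parameter processes. *Probab. Theory Related Fields* **71** 129–147.

QUAH, J. K.-H. and STRULOVICI, B. (2013). Discounting, values, and decisions. *J. Political Economy* **121** 896–939.

TOPKIS, D. M. (1978). Minimizing a submodular function on a lattice. *Oper. Res.* **26** 305–321.

WEBER, R. (1992). On the Gittins index for multiarmed bandits. *Ann. Appl. Probab.* **2** 1024–1033.

YU, Y. (2011). Structural properties of Bayesian bandits with exponential family distributions. arXiv:1103.3089.
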